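# Gradient Noise Alone Makes Overparametrized ReLU Networks Compressible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained with stochastic gradient descent (SGD) can often be compressed by deleting their smallest units. Barsbey et al. derived this from the hypothesis that the weights have a heavy-tailed mean-field limit, and later work enforced that hypothesis by injecting heavy-tailed noise. We show that the noise SGD already has is enough. We study the diffusion limit of SGD with weight decay on a two-layer ReLU network, with both layers trained, rotation-invariant inputs of sufficiently large dimension $d$, noisy labels, and an arbitrary target. At every sufficiently late time, keeping the $n$ largest neurons gives relative error at most $\exp(-n^{1/3})$ with high probability. The threshold on $n$ is polynomial in the dimension and the hyperparameters, and is *independent of the width*. A version for the discrete algorithm holds for all large widths at one fixed step-size. The heavy-tailed mean-field hypothesis is false for this diffusion, because the neuron norms spread over more scales than any power law allows. Finally, we give a problem on which the diffusion compresses the network while staying nearly optimal, whereas gradient flow from the same initialization never compresses it.

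## 1 Introduction

Pruning by magnitude is among the simplest ways to compress a trained network, and its success depends on how the network was trained. Barsbey et al. [1] observed that a large step-size/batch-size ratio makes networks much easier to prune. They proved compressibility under a *heavy-tailed mean-field limit* (HML) property, which says that the weights become independent and heavy-tailed as the width and the training time grow. They left open whether SGD has this property.

Lee et al. [2] relaxed the distributional hypothesis but did not derive it from training. The closest result to ours is due to Wan et al. [3], who obtain compressibility by adding independent $\alpha$-stable noise to each neuron. Their theorem concerns bounded smooth neurons, a frozen output layer and a fixed time. It keeps a fixed fraction of the neurons and needs a step-size that vanishes with the width.

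Another line of work studies sparsity caused by gradient noise. The label-noise diffusion solves a Lasso problem in diagonal linear networks [4] and reduces rank in linear networks [5]. For ReLU networks, sparsifying effects have been observed and analyzed in special cases [6, 7], and simpler subnetworks can be locally attractive [8]. With added Gaussian noise and a finite dataset, the zero-temperature mean-field limit has finitely many neuron directions, with a bound that depends on the dataset [9, 10]. This permits merging neurons, but does not show that most of them can be deleted.

In this paper, we prove that the unmodified gradient noise makes a two-layer ReLU network prunable. We work in the regime where SGD converges to a diffusion, and we assume nothing about the trained weights.

- The network can be pruned to a width-independent size, with stretched-exponential error, at every late time (Theorem 1).
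- The discrete algorithm compresses all sufficiently wide networks at a single step-size (Theorem 2).
- The HML property fails for the diffusion under every normalization (Corollary 1).
- Compression is compatible with nearly optimal risk, and weight decay alone does not produce it (Theorem 3).

The mechanism is a limit on feedback. Although all neurons see the same samples, the kink of the ReLU keeps their directions apart and gives each of them some private noise. By homogeneity, this noise makes the logarithms of their norms drift apart. The only opposing force is the residual of the regression. A residual of bounded norm can hold only boundedly many neurons at comparable scales.

Several ingredients are adapted from other subjects. Separation of particles by rough common noise is known from stochastic flows [11]. We isolate the private noise with a finite-range decomposition, in the spirit of [12]. We then use coupling by change of measure [13, 14] and Mineka's extraction of fair coins [15]. The limit on feedback resembles results on stabilization over noisy channels [16].

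## 2 Preliminaries and Technical Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product in $L^2$ of the input law. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Two-layer networks.** A network of width $m$ has neurons $\theta_i=(a_i,w_i)\in\mathbb R\times\mathbb R^d$ and computes
$$f_\theta(x)=\sum_{i=1}^m a_i\,\phi(w_i\cdot x),\qquad \phi(s)=\max(s,0).$$
We write $\omega_i=w_i/|w_i|$ and $\mathcal C=\{(a,w):w\ne0,\ |a|\le|w|\}$.

**Risk minimization and SGD.** Labels are $y=f_*(x)+\sigma\xi$, where $\xi$ is independent of $x$ and has mean zero and variance one. Up to an additive constant, the regularized risk is
$$L(\theta)=\tfrac12\|f_\theta-f_*\|^2+\tfrac\lambda2|\theta|^2 .$$
SGD with step-size $\eta$ and fresh batches of size $b$ is the recursion
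$$\theta^{\{k+1\}}=(1-\eta\lambda)\theta^{\{k\}}-\frac\eta b\sum_{j=1}^b\big(f_{\theta^{\{k\}}}(x_{kj})-y_{kj}\big)\nabla_\theta f_{\theta^{\{k\}}}(x_{kj}).\tag{2.1}$$

**The diffusive regime.** Define the temperature $\tau=\eta\sigma^2/b$. As $\eta\to0$ with $\tau$ and $b$ fixed, the limit of (2.1) in the time $t=k\eta$ is
$$d\theta=-\nabla L(\theta)\,dt+\sqrt\tau\,\Sigma(\theta)^{1/2}dW,\qquad \Sigma(\theta)=\mathbb E_x\big[\nabla_\theta f_\theta\,\nabla_\theta f_\theta^\top\big].\tag{2.2}$$
This is the label-noise diffusion, of the kind studied in [4, 5]. Our results apply to every weak solution of (2.2).

The regime has an equivalent description with label noise of unit size. Divide the labels by $\sigma$ and the weights by $\sqrt\sigma$. This gives SGD with signal $f_*/\sigma$, step-size $\eta\sigma$ and weight decay $\lambda/\sigma$. In these units, $\tau$ is the step-size/batch-size ratio divided by the signal amplitude.

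**Pruning.** Let $\theta^{(n)}$ keep the $n$ neurons of largest norm and set the others to zero, with no rescaling or fine-tuning. As in [1], we measure the relative error
$$\operatorname{err}_n(\theta)=|\theta-\theta^{(n)}|\,/\,|\theta|.$$

## 3 Compressibility and the Diffusive Regime

We first state the assumptions and the limit on feedback. We then derive its consequences for pruning.

### 3.1 Neurons driven by a bounded residual

**H1.** The law of $x$ is rotation-invariant with $\mathbb E xx^\top=I_d$. The target satisfies $\|f_*\|\le1$. The hyperparameters satisfy $0<\tau\le1$ and $\lambda\ge\tau\sqrt d/2$.

**H2.** Initially, every neuron lies in $\mathcal C$ and no two of the $w_i$ are collinear.

H1 covers Gaussian and spherical inputs. The lower bound on $\lambda$ serves only to keep the total norm bounded. For $d\ge2$, H2 holds almost surely if the $w_i$ are independent and uniform on a sphere and $|a_i|\le|w_i|$.

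**Definition 1.** A continuous adapted process of $K$ neurons, started in $\mathcal C^K$, is *$B$-driven until the stopping time $\zeta$* if, up to $\zeta$,
$$d\theta=(u-\lambda\theta)\,dt+dN,\qquad d\langle N\rangle=\tau\Sigma(\theta)\,dt,\qquad |v\cdot u|\le B\sqrt{v^\top\Sigma(\theta)v}\ \text{ for all }v.$$
Here $N$ is a continuous local martingale, $u$ is progressively measurable, and $B\ge1$. The process is *free* if $u=0$.

By Cauchy–Schwarz, any subset of the neurons in (2.2) is $B$-driven as long as $\|f_\theta-f_*\|\le B$. The definition also allows the residual to be chosen by an adversary who sees the whole past.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Assume H1, and let the integers $n,K$ satisfy*
$$d\ge C_0,\qquad n\ge(d+\lambda+\tau^{-1}+B)^{C_0},\qquad K\le n^{d/C_0}.$$
*Every system of $K$ neurons that satisfies H2 and is $B$-driven until $\zeta$ obeys*
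$$\mathbb P\Big(\zeta>n,\ \ \#\big\{i:|\theta_i(n)|\ge e^{-2n^{1/3}}\max_j|\theta_j(n)|\big\}\ge n\Big)\le n^{-2}.$$

### 3.2 Analysis of compression algorithms

***Node and magnitude pruning.*** Applying Proposition 1 repeatedly, each time to the neurons that are still significant, removes the dependence on the width.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume H1, H2 and $d\ge C$, and put $n_0=(d+\lambda+\tau^{-1})^C$. Let $\theta$ solve (2.2), with any width $m$ and a deterministic initial state. For every integer $n\ge n_0$ and every*
$$t\ge|\theta(0)|^2+2n+2m^{C/d},$$
*with probability at least $1-1/n$,*
$$\operatorname{err}_n(\theta(t))\le e^{-n^{1/3}}\qquad\text{and}\qquad |f_{\theta(t)}(x)-f_{\theta(t)^{(n)}}(x)|\le e^{-n^{1/3}}|x|\ \text{ for all }x.$$

Thus $\lceil\max\{n_0,\log^3(1/\varepsilon)\}\rceil$ neurons suffice for error $\varepsilon$, whatever the width. The bound $n_0$ improves as $\eta/b$ increases. For widths up to $e^d$ and bounded initial norm, the required time is polynomial.

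Global magnitude pruning to $n(d+1)$ weights obeys the same bound on the relative error, since it is the best approximation with that many nonzero entries. Letting $t\to\infty$ gives both conclusions under any stationary law supported on H2.

***The discrete algorithm.*** Definition 1 does not refer to the size of the surrounding network. This allows us to choose the step-size before the width.

**Theorem 2.** *Assume H1, and let $x,f_*,\xi$ be bounded. Let $d$ and $n$ be as in Theorem 1. Fix $b$, and run (2.1) with $\sigma^2=\tau b/\eta$.*

1. *For fixed $m$, $\theta(0)$ and $t$ as in Theorem 1,*
$$\limsup_{\eta\to0}\mathbb P\big(\operatorname{err}_n(\theta^{\{\lceil t/\eta\rceil\}})>2e^{-n^{1/3}}\big)\le1/n.$$
2. *Initialize independently, with $\sqrt m\,w_i$ uniform on the unit sphere and $\sqrt m\,a_i$ uniform on $\{\pm1\}$. There is $\eta_0>0$, independent of $m$, such that for all $\eta\le\eta_0$ and all $m\ge n^4$,*
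$$\mathbb P\big(\operatorname{err}_{\lfloor m/n\rfloor}(\theta^{\{\lceil n/\eta\rceil\}})>e^{-n^{1/3}}\big)\le5/n.$$

### 3.3 A note on the HML property

The HML property requires any fixed number of first-layer rows to converge to independent, identically distributed vectors with power-law tails. Such a law has a finite moment of some positive order. For (2.2), this is impossible.

**Corollary 1.** *Fix $d,\lambda,\tau$ as in Theorem 1. Let $m\to\infty$ and $t_m-|\theta(0)|^2\to\infty$, and let $c_m>0$ be arbitrary. There is no law $\mu\ne\delta_0$ with a finite moment of positive order such that, for every $K$,*
$$c_m\,(w_1,\dots,w_K)(t_m)\ \Longrightarrow\ \mu^{\otimes K}.$$

## 4 Risk of the Compressed Network

Theorem 1 does not assert that training finds a good predictor, and it leaves room for the possibility that weight decay alone causes the compression. The next result addresses both points for a single-neuron target.

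**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let the inputs satisfy H1, let $f_*(x)=\phi(v\cdot x)$ with $|v|=1$, and let $\lambda=1/4$ and $0<\varepsilon\le c$. Suppose that $\theta(0)$ satisfies H2, that its neurons have equal norms, and that $L(\theta(0))\le\min L+\varepsilon/2$.*

1. *Gradient flow on $L$ has $\operatorname{err}_{\lfloor m/2\rfloor}(\theta(t))\ge1/2$ for all $t\ge0$.*
2. *If $\tau\le c\varepsilon/d$, then with probability at least $1-2e^{-c\varepsilon/\tau}$, a solution of (2.2) has $L(\theta(t))\le\min L+\varepsilon$ for all $t\le e^{c\varepsilon/\tau}$.*

Such initial states exist at every width: take $a_i=|w_i|=(2m)^{-1/2}$ and distinct directions near $v$. The time required in Theorem 1 is polynomial in $1/\tau$. For small $\tau$, there is therefore an exponentially long period in which the network is both prunable and nearly optimal.

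## 5 Conclusion

In the diffusive regime, the gradient noise of SGD makes two-layer ReLU networks prunable to a width-independent size. In this setting the compressibility predicted in [1] holds in a stronger form, although the HML hypothesis fails.

The result has several limitations. It concerns one hidden layer, rotation-invariant inputs, fresh samples and positive weight decay. The exponents and the dimension threshold are large and not optimized, and $\eta_0$ is not quantified. The discrete result requires noise-dominated labels, so SGD at a fixed signal-to-noise ratio remains open. We also have no matching lower bound on the number of surviving neurons in terms of $\eta/b$.

# Appendix

Section A states four lemmas and derives the main results from them. Section B proves the lemmas.

## A Proofs of the Main Results

### A.1 Existing results

We use standard stochastic calculus, including Girsanov's theorem and the following two facts. An SDE with continuous coefficients has weak solutions up to explosion. A nonexplosive SDE with locally Lipschitz coefficients has a unique strong solution, whose law is shared by every continuous semimartingale with the same initial law, drift and diffusion matrix.

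Write $\rho=\omega\cdot\omega'$ and $r=\sqrt{1-\rho^2}$. The arc-cosine formula [17], which extends to H1 by homogeneity, is
$$\mathbb E\,\phi(w\cdot x)\phi(w'\cdot x)=|w||w'|k(\rho),\qquad k(\rho)=\frac{r+\rho(\pi-\arccos\rho)}{2\pi}.$$
Thus $k'=(\pi-\arccos\rho)/2\pi$ and $k''=1/(2\pi r)$. For a function $g$, the mixed derivative $\nabla_w\nabla_{w'}^\top$ of $|w||w'|g(\rho)$ is
$$\mathcal K_g(\omega,\omega')=(g-\rho g')\,\omega\omega'^\top+g'I+g''\,(\omega'-\rho\omega)(\omega-\rho\omega')^\top.\tag{A.1}$$
In particular, $\mathcal K_k=\mathbb E[\mathbf 1_{\omega\cdot x>0}\mathbf 1_{\omega'\cdot x>0}\,xx^\top]$ and $\mathcal K_k(\omega,\omega)=I/2$.

Define $D(a,w)y=(w\cdot y,\,ay)$. The blocks of $\Sigma$ are $D(\theta_i)\mathcal K_k(\omega_i,\omega_j)D(\theta_j)^\top$. Itô's formula for a free system can therefore be computed from
$$d\theta_i=-\lambda\theta_i\,dt+D(\theta_i)\,dY_i,\qquad d\langle Y_i,Y_j\rangle=\tau\mathcal K_k(\omega_i,\omega_j)\,dt.$$
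For one neuron put $\beta=a/|w|$, $Q=|w|^2-a^2$ and $P=I-\omega\omega^\top$. Then
$$\begin{aligned}
d\omega&=\beta P\,dY-\tfrac\tau4(d-1)\beta^2\omega\,dt,\\
d\beta&=(1-\beta^2)\,\omega\cdot dY-\tfrac\tau4\big((d-3)\beta^3+2\beta\big)dt,\\
\dot Q&=-(2\lambda+\tfrac\tau2)Q+\tfrac\tau2(d-1)a^2 .
\end{aligned}\tag{A.2}$$
The last identity is a balance law of the kind studied in [20].

### A.2 The main lemmas

Throughout, $\Delta=\tau/(100B^2)$. Statements about driven systems are understood up to $\zeta$.

**Lemma 1.** *A $B$-driven system has the following properties.*

1. *It stays in $\mathcal C^K$. For any nonempty set $S$ of neurons, $\log|\theta_S|$ has drift at most $B+\lambda+d$ in absolute value, and quadratic variation of rate at most $1$.*
2. *For every interval of length $T$ there is an equivalent measure $\mathbb P_0$ under which the system is free on that interval, and $\mathbb P(E)\le e^{B^2T/2\tau}\,\mathbb P_0(E)^{1/2}$ for all events $E$.*
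3. *If the system is free and $\beta_0\le1/2$, then during an interval of length at most $1$, a neuron spends conditional expected time at most $Cd\beta_0/\tau$ in $\{|\beta|\le\beta_0\}$.*

For the full network, define
$$Z=\frac{\sum_i(|w_i|^2+\sqrt d\,a_i^2)}{2(1+\sqrt d)},\qquad z_n=2+\lambda^{-1}+5\log n,\qquad B_n=1+2\sqrt d\,z_n .$$
We have $2Z\le|\theta|^2\le4\sqrt d\,Z$ and $\|f_\theta\|\le|\theta|^2/(2\sqrt2)$. Hence $Z\le z_n$ implies $\|f_\theta-f_*\|\le B_n$.

**Lemma 2.** *Solutions of (2.2) do not explode. If $s\ge\max\{0,|\theta(0)|^2-4\}$ and $n\ge4/\tau$, then $\mathbb P(\sup_{[s,s+n]}Z\ge z_n)\le n^{-3}$.*

The next two lemmas involve absolute constants $C_1,C_2\ge1$.

**Lemma 3.** *Let $d\ge20$. If two neurons of a $B$-driven system have $r(0)>0$, then $r$ stays positive. Moreover, for $T\ge1$ and $\delta\le(d+\tau^{-1}+B)^{-C_1}$,*
$$\mathbb P\big(\zeta>T,\ \min_{[1,T]}r\le\delta\big)\le3(T/\Delta)\,\delta^{d/24}.$$

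**Lemma 4.** *Let $0<\delta\le1/2$, $\ell\ge1$ and $A=d+\lambda+\tau^{-1}+B+\delta^{-1}$. Let $n\ge A^{C_2}\ell^2\log(2K)$ be an integer and $T=n\Delta$. For a $B$-driven system of $K$ neurons, the following events occur together with probability at most $e^{-n/200}$:*

- *$\zeta>T$, and every pair has $r>\delta$ throughout $[0,T]$;*
- *at least $n$ neurons have $|\theta_i(T)|\ge e^{-\ell}\max_j|\theta_j(T)|$.*

### A.3 Proof of Proposition 1

Put $\nu=1/(12C_2)$ and $\delta=n^{-\nu}$, and take $C_0\ge\max(C_1,192)/\nu$. Lemma 3 applies with $T=n$, and $3/\Delta\le n$. On $\{\zeta>n\}$, all pairs therefore have $r>\delta$ on $[1,n]$, except with probability
$$K^2n^2\delta^{d/24}\le n^{2d/C_0+2-8d/C_0}\le n^{-4}.$$

Next, $A\le\delta^{-2}$, so $A^{C_2}\le n^{1/6}$. For large $C_0$ we also have $4\log(2K)\le4d\log n\le n^{1/6}$. Lemma 4 thus applies on $[n-n\Delta,n]\subset[1,n]$ with $\ell=2n^{1/3}$. The total probability is at most $n^{-4}+e^{-n/200}\le n^{-2}$. ∎

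### A.4 Proof of Theorem 1

Choose $C$ so large that $d\ge4C_0$ and that every $n\ge n_0$ satisfies the hypothesis of Proposition 1 with $B=B_n$. This is possible because $\lambda^{-1}\le\tau^{-1}$. By Lemmas 1–3 and localization, H2 holds at all times.

*One step.* Let $t-n\ge|\theta(0)|^2$. Call $n$ *terminal* if $m\le n^{d/C_0}$. If $n$ is terminal, let $S$ contain all neurons. Otherwise, let $S$ contain the $n^4$ largest neurons at time $t-n$.

Stop when $Z$ first reaches or exceeds $z_n$ after time $t-n$. Use Lemma 2, Proposition 1 for $S$, and Lemma 1(1) with the exponential martingale inequality. Outside an event of probability $n^{-3}+n^{-2}+4e^{-n/2}\le2n^{-2}$, we obtain:

- $Z<z_n$ throughout $[t-n,t]$;
- fewer than $n$ neurons of $S$ have $|\theta_i(t)|\ge e^{-2n^{1/3}}|\theta(t)|$;
- $\log|\theta|$ changes by at most $(B_n+\lambda+d+1)n\le n^{4/3}/4$ over the interval, and so does $\log|\theta_{S^c}|$ if $S^c\ne\emptyset$.

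Consequently,
$$\operatorname{err}_n(\theta(t))\le\sqrt{|S|}\,e^{-2n^{1/3}}+e^{n^{4/3}/2}\operatorname{err}_{n^4}(\theta(t-n)),\tag{A.3}$$
where the second term is absent if $n$ is terminal. The first term is at most $e^{-n^{1/3}}/2$. The same holds for the second whenever $\operatorname{err}_{n^4}(\theta(t-n))\le e^{-n^{4/3}}$.

*Iteration.* Apply (A.3) backwards in time with $n,n^4,n^{16},\dots$, until a terminal value is reached. That value is at most $\max(n,m^{4C_0/d})$. The intervals therefore have total length at most $2n+2m^{4C_0/d}$, and the exceptional probabilities sum to less than $1/n$. This proves the first bound.

On the same event,
$$|f_\theta(x)-f_{\theta^{(n)}}(x)|\le\tfrac12|x|\,|\theta-\theta^{(n)}|^2\le2\sqrt d\,z_n\,e^{-2n^{1/3}}|x|\le e^{-n^{1/3}}|x|.\qquad∎$$

### A.5 Proof of Theorem 2

Implicit constants in this proof may depend on everything except $\eta$ and $m$. While $Z$ is bounded by a fixed constant, so is $|f_\theta(x)-f_*(x)|$. The increment of any fixed set $S$ of neurons then has

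- size $O(\sqrt\eta\,|\theta_S|)$;
- conditional mean $-\eta\nabla_SL$;
- conditional covariance $\eta\tau\Sigma(\theta_S)+O(\eta^2|\theta_S|^2)$.

*Part 1.* Stop the interpolated chain when it leaves a compact subset of $\{w_i\ne0\ \forall i\}$. These estimates give tightness, and Taylor's formula shows that limit points solve (2.2) until they reach the boundary. By Lemmas 1 and 2, the probability of doing so in a bounded time tends to zero as the compact set grows. The unstopped chains are therefore tight, and their limit points solve (2.2). Theorem 1 and the portmanteau theorem give the claim.

*Part 2.* Define an auxiliary chain by replacing $f_\theta-f_*$ with $0$ from the first iteration at which $Z\ge z_n$. Before that iteration, the increments of $Z$ are $O(\sqrt\eta)$. Their first two conditional moments agree with the drift and variance rate in (B.1), multiplied by $\eta$, up to $O(\eta^{3/2})$. A Taylor expansion of $e^{Z/\tau}$ gives the discrete form of (B.2), with error $o(\eta)$ per step. Since $|\theta(0)|^2=2$, the two chains agree for $\lceil n/\eta\rceil$ steps except with probability $n^{-3}+o(1)$, uniformly in $m$.

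We work with the auxiliary chain. Take its first $K=n^4$ neurons and multiply them by $\sqrt m$. Their initial law does not depend on $m$. Their conditional mean increment is $\eta(u-\lambda\theta)$, where $|v\cdot u|\le B_n\sqrt{v^\top\Sigma v}$.

Along any sequence $\eta\to0$, with arbitrary widths, the pairs $(\theta,\int u\,dt)$ are tight. In a limit point, $\theta-\int(u-\lambda\theta)\,dt$ is a martingale with covariation $\tau\int\Sigma\,dt$, and
$$\Big|v\cdot\int_s^tu\Big|\le B_n\int_s^t\sqrt{v^\top\Sigma v}.$$
These identifications hold until some $w_i$ vanishes, which Lemma 1(1) excludes. Every limit point is thus $B_n$-driven with $\zeta=\infty$. The event in Proposition 1 is closed, so it has probability at most $2n^{-2}$ for all $\eta\le\eta_0$ and all $m\ge K$.

At the final iteration, call neuron $i$ *large* if $m|\theta_i|^2\ge e^{-2n^{1/3}}|\theta|^2$, where $\theta$ again denotes the whole network. Exchangeability gives $\mathbb E[m|\theta_i|^2/|\theta|^2]=1$. Except with probability $n^{-2}$, the first $K$ neurons therefore all have $m|\theta_i|^2\le n^6|\theta|^2$. In that case the large ones among them are within a factor $n^3e^{n^{1/3}}\le e^{2n^{1/3}}$ of the maximum of these $K$ norms. Hence
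$$\mathbb P(\text{neuron 1 is large})\le n/K+3n^{-2}\le4n^{-2}.$$
By Markov's inequality, at most $m/n$ neurons are large, except with probability $4/n$. The other neurons have total squared norm at most $e^{-2n^{1/3}}|\theta|^2$. Adding the probability that the two chains differ completes the proof. ∎

### A.6 Proof of Corollary 1

Take $K=n^4$ independent samples from $\mu$. As $n\to\infty$, with probability tending to one, at least $n$ of them have norm above a fixed positive constant, and their maximum norm is below a fixed power of $n$. These are open conditions.

We have $|w_i|\le|\theta_i|\le\sqrt2|w_i|$. For large fixed $n$, the supposed convergence would therefore give probability above $1/2$ to the event that at least $n$ of the first $K$ neurons are within a factor $e^{2n^{1/3}}$ of their maximum. Proposition 1 and Lemma 2, applied on $[t_m-n,t_m]$, bound this probability by $2n^{-2}$. ∎

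### A.7 Proof of Theorem 3

We first prove a local gradient inequality that is uniform in the width, following the approach of [18, 19]. Put $e=f_\theta-f_*/2$. Expanding the square gives $L=3/16+E$, where
$$E=\tfrac12\|e\|^2+R,\qquad R=\sum_is(\theta_i),\qquad s(a,w)=\tfrac18(a^2+|w|^2)-\tfrac12a|w|k(\omega\cdot v).$$
The function $s$ is nonnegative and 2-homogeneous, and vanishes only on the ray through $(1,v)$. Thus $\min L=3/16$, and $|\theta|\le C$ when $E\le1$.

Since $k(\cos\alpha)=\frac12-\frac{\alpha^2}4+O(|\alpha|^3)$, the function $s$ has a positive definite transverse Hessian along the ray. It is $C^2$ there. Fix a sufficiently narrow circular cone around the ray. Let $p_i$ be the projection of $\theta_i$ on the ray if $\theta_i$ is in the cone, and let $p_i=0$ otherwise. In both cases,
$$|\theta_i-p_i|^2\le Cs(\theta_i),\qquad\nabla s(\theta_i)\cdot(\theta_i-p_i)\ge s(\theta_i).$$
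The constants are absolute, since $s$ depends only on $a$, $w\cdot v$ and $|w|$.

Formula (A.1) gives $\|(\mathbf 1_{\omega\cdot x>0}-\mathbf 1_{\omega'\cdot x>0})\,y\cdot x\|\le C|\omega-\omega'|^{1/2}|y|$. Integrating along segments inside the cone, and using homogeneity outside it, yields
$$\|\nabla_\theta f_\theta\cdot(\theta-p)-(f_\theta-f_p)\|\le C\sum_i|\theta_i|^{1/2}|\theta_i-p_i|^{3/2}\le CR^{3/4}.$$

Write $f_p=(\frac12+\gamma)f_*$. Since $\|f_\theta-f_p\|\le C\sqrt R$, we have $|\gamma|\le C\sqrt E$. Put $X=\theta-p+\gamma\theta$, so that $|X|\le C\sqrt E$. The identity $f_\theta-f_p+2\gamma f_\theta=(1+2\gamma)e$ gives
$$\nabla L\cdot X\ge(1+2\gamma)(\|e\|^2+R)-C\|e\|R^{3/4}\ge E/2$$
when $E$ is below an absolute constant. In that region,
$$|\nabla L|^2\ge cE.\tag{A.4}$$

*Part 1.* Along gradient flow, (A.4) gives $\frac d{dt}\sqrt E\le-c|\dot\theta|$. Hence $|\theta(t)-\theta(0)|\le C\sqrt\varepsilon$. Also $|\theta(0)|\ge c$, because $f_{\theta(0)}$ is close to $f_*/2$. Any network with at most $m/2$ nonzero neurons is at distance at least $|\theta(0)|/\sqrt2$ from $\theta(0)$. The claim follows for small $\varepsilon$.

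*Part 2.* In the second derivatives of $|w||w'|k(\rho)$, the factor $k''$ is always multiplied by $O(r^2)$. So $L$ is $C^2$ where all $w_i\ne0$. On $\mathcal C^m\cap\{E\le1\}$, the operator norms of $\nabla^2L$ and $\Sigma$ are at most $C$, and $\operatorname{tr}\Sigma\le Cd$.

For a small absolute $c_1$, the drift of $e^{c_1E/\tau}$ on $\{E\le\varepsilon\}$ is therefore at most
$$\frac{c_1}\tau e^{c_1E/\tau}\Big(C\tau d-\tfrac12|\nabla L|^2\Big)\le e^{Cd},$$
where we used (A.4). Optional stopping gives
$$\mathbb P\big(\sup_{[0,T]}E\ge\varepsilon\big)\le e^{-c_1\varepsilon/2\tau}+Te^{Cd-c_1\varepsilon/\tau}.$$
Take $T=e^{c\varepsilon/\tau}$ with $c$ small. ∎

## B Proofs of the Technical Lemmas

### B.1 Proof of Lemma 1

(1) For $v=\theta_S/|\theta_S|^2$, homogeneity gives $v^\top\Sigma v=4\|f_{\theta_S}\|^2/|\theta_S|^4\le1$. Also $\operatorname{tr}\Sigma(\theta_S)\le d|\theta_S|^2$. Itô's formula gives the stated bounds, so no neuron reaches the origin.

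The gradient of $Q$ lies in $\ker\Sigma$. The last equation of (A.2) therefore holds for driven systems too, and it preserves $Q\ge0$. Thus the neurons stay in $\mathcal C$.

(2) The constraint on $u$ means that $u=\Sigma g$, where $g=\Sigma^+u$ satisfies $g^\top\Sigma g\le B^2$. Let $M=-\tau^{-1}\int g\cdot dN$, integrated over the given interval up to $\zeta$. Then $\langle M\rangle\le B^2T/\tau$. The density $G=e^{M-\langle M\rangle/2}$ removes $u$, and
$$\mathbb E_0G^{-2}=\mathbb EG^{-1}\le e^{B^2T/\tau}.$$
Now apply Cauchy–Schwarz.

(3) Apply Itô's formula to a smooth convex function of $\beta$ whose first derivative is bounded by $2\beta_0$ and whose second derivative is at least $1$ on $[-\beta_0,\beta_0]$. We have $|\beta|\le1$. By (A.2), the drift of $\beta$ is bounded by $\tau d$, and its variance rate is at least $\tau/4$ when $|\beta|\le1/2$. The bound follows by taking conditional expectations. ∎

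### B.2 Proof of Lemma 2

Itô's formula and homogeneity give
$$dZ=\big[-\langle f_\theta-f_*,f_\theta\rangle-(2\lambda-\tfrac{\tau\sqrt d}2)Z\big]dt+dM,\qquad d\langle M\rangle=\tau\|f_\theta\|^2dt.\tag{B.1}$$
Let $F=e^{Z/\tau}$. By H1, its drift is at most
$$\frac F\tau\Big(\langle f_*,f_\theta\rangle-\tfrac12\|f_\theta\|^2-\lambda Z\Big)\le\frac F\tau\Big(\tfrac12-\lambda Z\Big)\le-\frac F{2\tau}+\frac{e^{1/(\lambda\tau)}}\tau.\tag{B.2}$$
This excludes explosion and gives
$$\mathbb EF(s)\le e^{(Z(0)-s/2)/\tau}+2e^{1/(\lambda\tau)}\le e^{2/\tau}+2e^{1/(\lambda\tau)}.$$
By optional stopping, the probability in the lemma is at most
$$e^{-z_n/\tau}\big(e^{2/\tau}+(2+n/\tau)e^{1/(\lambda\tau)}\big)\le n^{-5}(3+n/\tau)\le n^{-3}.\qquad∎$$

### B.3 Proof of Lemma 3

*The free pair.* Write $\mathcal L$ for its generator, and put
$$q=\tfrac12(\beta^2+\beta'^2),\qquad U=\rho q-2\beta\beta'k',\qquad V=q-2\beta\beta'(\rho k'-r^2k'').$$
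By (A.1), $\operatorname{tr}(P\mathcal K_kP')=(d-2+\rho^2)k'-\rho r^2k''$. Then (A.2) gives
$$\mathcal L\rho=-\tfrac\tau2\big[(d-2)U+\rho V\big],\qquad d\langle\rho\rangle=\tau r^2V\,dt.$$
Consequently,
$$\mathcal Lr=\frac\tau{2r}\big[(d-2)\rho U-r^2V\big],\qquad d\langle r\rangle=\tau\rho^2V\,dt.$$

Near $\rho=1$,
$$\begin{aligned}
\rho U&=(q-\beta\beta')(1-r/\pi)+q\,(r/\pi+O(r^2)),\\
V&=(q-\beta\beta')(1-2r/\pi)+q\,(2r/\pi+O(r^2)).
\end{aligned}$$
Near $\rho=-1$, both quantities equal $q(1+O(r))$. Since $q\ge|\beta\beta'|$, there is an absolute $r_0>0$ such that $\rho U\ge V/3$ and $V\ge r\beta^2/4$ for $r\le r_0$.

Let $p=d/4$. As $d\ge20$, on $\{r\le r_0\}$ we obtain
$$\mathcal Lr\ge\frac{\tau\beta^2}8,\qquad\mathcal Lr^{-p}\le\frac{\tau p}2r^{-p-2}\big[(p+1)V-(d-2)\rho U\big]\le0.\tag{B.3}$$
Elsewhere, $\mathcal Lr^{-p}\le C^d$. So $r^{-p}-C^dt$ is a local supermartingale, and $r$ does not reach zero. Lemma 1(2) transfers this to driven pairs.

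*Leaving small distances.* Fix $s\ge1$ and use Lemma 1(2) on $[s-\Delta,s+\Delta]$. All events below include the condition that $\zeta$ has not yet occurred. Divide $[s-\Delta,s]$ into $d$ equal pieces.

Suppose that $r<\sqrt\delta$ at the start of a piece. By (B.3), the conditional expectation of $\int\beta^2dt$, taken until $r$ reaches $\sqrt\delta$ or the piece ends, is at most $8\sqrt\delta/\tau$. By Lemma 1(3) with $\beta_0=\delta^{1/6}$, the conditional expected duration is at most $Cd\delta^{1/6}/\tau$.

The conditional probability of staying below $\sqrt\delta$ for the whole piece is therefore at most $Cd^2\delta^{1/6}/(\tau\Delta)\le\delta^{1/12}$, provided $C_1$ is large. The probability of doing so on all $d$ pieces is at most $\delta^{d/12}$.

*Returning.* Once $r\ge\sqrt\delta$, the supermartingale bounds the probability of reaching $\delta$ before time $s+\Delta$ by
$$\delta^p(\delta^{-p/2}+C^d)\le2\delta^{d/8}.$$
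Thus $r\le\delta$ somewhere on $[s,s+\Delta]$ with $\mathbb P_0$-probability at most $3\delta^{d/12}$, and with $\mathbb P$-probability at most $3\delta^{d/24}$. Cover $[1,T]$ by at most $T/\Delta$ such intervals. ∎

### B.4 Common and private noise

To prove Lemma 4, we split $k$ into a $C^2$ part and a part of finite range.

**Lemma 5.** *For $0<\delta\le1/2$ there is a decomposition $k=k_c+k_p$ such that:*

1. *$k_p(\rho)=0$ whenever $r\ge\delta$;*
2. *$k_c(\omega\cdot\omega')$ is a positive semidefinite kernel on the sphere;*
3. *$\|k_c\|_{C^2[-1,1]}\le(d/\delta)^C$, and $k_p(1),k_p'(1)\ge(\delta/d)^C$.*

*Proof.* The embedding $\omega\mapsto\omega\omega^\top/\sqrt2$ in $\mathbb R^{d^2}$ turns $r$ into Euclidean distance. On this space, let $\psi$ be the autocorrelation of $F(y)=(1-4|y|^2)_+^3$, normalized by $\psi(0)=1$. It is supported in the unit ball, and it is the characteristic function of a rotation-invariant vector $\Xi$. Plancherel's theorem and beta integrals give
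$$\mathbb E|\Xi|^4=\int(\operatorname{tr}\nabla^2F)^2\Big/\int F^2\le Cd^8.$$

Let $G\sim\mathcal N(0,2I)$ be independent of $\Xi$. Put $\chi(s)=(1-1/(\delta^2s))_+$ and $\kappa=1/(8\pi^{3/2})$. For $X\in\{G,G+\Xi\}$, define
$$\Psi_X(z)=\mathbb E\cos(\sqrt z\,X_1),\qquad N_X=\frac{\mathbb E|G|^3}{\mathbb E|X|^3},\qquad J_X(z)=N_X\int_0^\infty\Psi_X(sz)\,s^{-5/2}\chi(s)\,ds.$$
Set $k_p(\rho)=\kappa J_{G+\Xi}(r^2)$. We have $\Psi_G(z)=e^{-z}$, while $\Psi_{G+\Xi}(z)=0$ for $z\ge1$. This proves (1).

*Positivity.* The function $y\mapsto J_X(|y|^2)$ is the Fourier transform of a rotation-invariant measure. Substituting $t=\sqrt s|X|$ shows that the radial part of this measure has density
$$2\,\mathbb E|G|^3\;t^{-4}\;\frac{\mathbb E\big[|X|^3\chi(t^2/|X|^2)\big]}{\mathbb E|X|^3}.$$
The density of $G+\Xi$ relative to $G$ at $y$ is $\mathbb E[\cosh(|y|\Xi_1/2)e^{-|\Xi|^2/4}]$, which increases with $|y|$. So $|G+\Xi|$ stochastically dominates $|G|$, also after both laws are weighted by the cube of the norm. Since $\chi$ is increasing, the displayed density is no larger for $G+\Xi$ than for $G$. Hence $J_G(r^2)-J_{G+\Xi}(r^2)$ is positive semidefinite.

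It remains to treat $k-\kappa J_G(r^2)$. Integrating the series for $k''$ gives
$$k(\rho)=\frac1{2\pi}+\frac\rho4+\kappa\sum_{j\ge1}\frac{\Gamma(j-\frac12)}{j!\,(j-\frac12)}\rho^{2j}.$$
The coefficient of $\rho^{2j}$ in $J_G(1-\rho^2)$ is $\frac1{j!}\int e^{-s}s^{j-5/2}\chi(s)\,ds$. For $j\ge2$, use $\chi(s)\le s/(1+s)$ and Jensen's inequality for the gamma law of shape $j-\frac32$. They bound the integral by $\Gamma(j-\frac12)/(j-\frac12)$. For $j=0,1$ the integral is at most $1$, and $\kappa\le1/(4\pi)$.

Thus $k-\kappa J_G(r^2)$ has nonnegative Taylor coefficients in $\rho$, and is positive semidefinite. This proves (2).

*Regularity.* Take $X=G+\Xi$ and drop the subscript. The function $\Psi$ is $C^2$ on $[0,\infty)$, with $|\Psi'|\le\mathbb EX_1^2/2$ and $|\Psi''|\le\mathbb EX_1^4/12$. So $J$ is $C^1$, and for $z>0$,
$$J''(z)=\frac N{\sqrt z}\int_0^\infty\frac{\Psi''(s)}{\sqrt s}\,ds-N\int_0^\infty\Psi''(sz)\frac{1-\chi(s)}{\sqrt s}\,ds.$$
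The second term is continuous up to $z=0$ and bounded by $4N\sup|\Psi''|/\delta$. Integration by parts and scaling give
$$\int_0^\infty\frac{\Psi''(s)}{\sqrt s}\,ds=\frac34\int_0^\infty\big(\Psi(s)-1-s\Psi'(0)\big)s^{-5/2}ds=\text{const}\cdot\mathbb E|X_1|^3.$$
By rotation invariance, $N\,\mathbb E|X_1|^3=\mathbb E|G_1|^3$. The first term of $J''$ thus equals its value for $G$, which is $\sqrt{\pi/z}$.

The singular part of $k_p''=4\kappa\rho^2J''-2\kappa J'$ is therefore $\rho^2/(2\pi r)=k''-r/(2\pi)$. The singularities cancel in $k_c''$. Since $cd^{-6}\le N\le1$, the $C^2$ bound follows. Finally, the defining integrals give $k_p(1)\ge cN\delta^3$ and $k_p'(1)=-2\kappa J'(0)\ge cN\delta$. ∎

The matrix kernel $\mathcal K_{k_c}$ is positive semidefinite, being a mixed derivative of such a kernel. It factors as $\Phi(\omega)\Phi(\omega')^*$ with $\Phi(\omega):\ell^2\to\mathbb R^d$. By (A.1), its trace is
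$$g(\rho)=\rho(k_c-\rho k_c')+dk_c'-\rho(1-\rho^2)k_c''.$$
Hence $\|\Phi(\omega)-\Phi(\omega')\|_{\rm HS}^2=2(g(1)-g(\rho))\le(d/\delta)^C|\omega-\omega'|^2$.

Put $H(\omega)=\sqrt{k_p(1)}\,\omega\omega^\top+\sqrt{k_p'(1)}\,P$. Define the *decoupled system*
$$d\theta_i=-\lambda\theta_i\,dt+\sqrt\tau\,D(\theta_i)\big(\Phi(\omega_i)\,dW+H(\omega_i)\,dW^i\big),\tag{B.4}$$
where $W$ is a cylindrical Brownian motion, the $W^i$ are Brownian motions in $\mathbb R^d$, and all are independent. It has the following properties.

- Its coefficients are locally Lipschitz on $\{w_i\ne0\}$, and each equation commutes with dilations of $\theta_i$.
- Each single neuron is free, since $\Phi\Phi^*+H^2=I/2$. In particular, there is no explosion.
- Its diffusion matrix equals $\tau\Sigma$ wherever all pairs have $r>\delta$.
- Given $W$ and the initial state, its neurons are independent.

### B.5 Private noise can rescale a neuron

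The noise does not act on $Q$, so we need a coupling for a degenerate diffusion.

**Lemma 6.** *Let $z=(x,y)\in\mathbb R\times\mathbb R^d$ solve*
$$dx=y_1\,dt,\qquad dy=g_0(z)\,dt+g_1(z)\,dW+g_2(z)\,dW^1.$$
*Suppose that the coefficients are $\Lambda$-Lipschitz, in Hilbert–Schmidt norm for $g_1,g_2$, and that $\|g_2^{-1}\|_{\rm op}\le\Lambda$, where $\Lambda\ge1$. For $t_0\le\Lambda^{-2}$, the laws of $(W,z(t_0))$ started from $z_0$ and from $z_0'$ have total variation distance at most*
$$\tfrac1{10}+C\Lambda^2|z_0-z_0'|^2/t_0^3.$$

*Proof.* Run $\tilde z$ from $z_0'$ with the same noises and an additional drift $v$ in the equation for $\tilde y$. With $s=t_0-t$, choose
$$\alpha=\frac{\tilde x-x}s,\qquad\vartheta=\tilde y-y+3\alpha e_1,\qquad v=-\frac{2\vartheta+3(\vartheta_1-2\alpha)e_1}s.$$
Then $\dot\alpha=(\vartheta_1-2\alpha)/s$. Also, $d\vartheta$ equals $-2\vartheta\,dt/s$ plus the differences of the three coefficient terms.

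The quantity $E=\alpha^2+|\vartheta|^2$ therefore has drift at most $(-3/s+C\Lambda^2)E$. Hence $\mathbb EE(t)\le CE(0)(s/t_0)^3$, and
$$\mathbb E\int_0^{t_0}|v|^2dt\le CE(0)/t_0\le C|z_0-z_0'|^2/t_0^3.$$
It follows that $\tilde z$ extends continuously to $t_0$, with $\tilde z(t_0)=z(t_0)$.

Now switch off $v$ if $\int|g_2(\tilde z)^{-1}v|^2dt$ reaches $1/100$. By Markov's inequality, this has probability at most $C\Lambda^2|z_0-z_0'|^2/t_0^3$. Girsanov's theorem absorbs the stopped drift into $W^1$ and leaves $W$ an independent Brownian motion. By Pinsker's inequality, the change of measure costs at most $1/10$ in total variation. ∎

**Lemma 7.** *Let $A$ be as in Lemma 4. There is $h\in[A^{-C},1]$ such that, for one neuron of (B.4) started anywhere in $\mathcal C$, the laws of $(W,\theta(\Delta))$ and $(W,e^h\theta(\Delta))$ have total variation distance at most $3/4$.*

*Proof.* Put $\beta_0=c\tau\Delta/d$. By Lemma 1(3), there is a deterministic $t_1\le\Delta/2$ with $\mathbb P(|\beta(t_1)|\ge\beta_0)\ge1/2$.

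Consider a starting point with $|\beta|\ge\beta_0$. By homogeneity and a choice of basis, assume $w=e_1$. Use the coordinates
$$x=Q,\qquad y=(\dot Q,w_2,\dots,w_d),$$
where $\dot Q$ denotes the function of $\theta$ given in (A.2). Both $a^2$ and $w_1^2$ are polynomials of degree at most two in $(x,y)$, with coefficients bounded by $A^C$. On a ball of radius $A^{-C}$ around the starting point, these are therefore smooth coordinates, with $|a|\ge\beta_0/2$ and $w_1\ge1/2$.

In these coordinates $dx=y_1dt$. With $dY=\sqrt\tau(\Phi\,dW+H\,dW^1)$, the martingale part of $y$ is
$$\big(\tau(d-1)a\,w\cdot dY,\ a\,dY_2,\ \dots,\ a\,dY_d\big).$$
This linear map of $dY$ has an inverse of norm at most $A^C$. By Lemma 5, the hypotheses of Lemma 6 hold on the ball with $\Lambda=A^C$. Extend the coefficients to the whole space by composing them with the projection on the ball.

Choose $t_0=A^{-C}\le\min(\Delta/2,\Lambda^{-2})$ so small that a path started in the inner half of the ball exits by time $t_0$ with probability at most $1/10$. Next choose $h=A^{-C}$ so small that $e^h\theta$ lies in the inner half and that the bound of Lemma 6, for the starting points $\theta$ and $e^h\theta$, is at most $1/5$. Since (B.4) commutes with dilations, $(W,\theta(t_0))$ and $(W,e^h\theta(t_0))$ have total variation distance at most $1/2$.

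Apply this conditionally at time $t_1$. The distance at time $t_1+t_0$ is at most $3/4$. The remaining evolution commutes with dilations and cannot increase it. ∎

### B.6 Proof of Lemma 4

*Removing the residual.* Pass to the measure $\mathbb P_0$ of Lemma 1(2) on $[0,T]$. At the first time when $\zeta$ occurs or some pair has $r\le\delta$, continue the process by (B.4) with fresh noises. The resulting process has the drift and diffusion matrix of (B.4) throughout, so it has the law of (B.4). On the event in the lemma, it agrees with the original process.

Since $B^2T/\tau=n/100$, it suffices to prove the following for (B.4), from any deterministic initial state:
$$\mathbb P_0\Big(\#\big\{i:|\theta_i(T)|\ge e^{-\ell}\max_j|\theta_j(T)|\big\}\ge n\Big)\le e^{-n/40}.\tag{B.5}$$

*Extracting fair coins.* Divide $[0,T]$ into $n$ blocks of length $\Delta$. Let $\Pi_W(\theta,\cdot)$ be the transition law of a neuron over one block, given the increments of $W$ on that block. Choose a version that commutes with dilations.

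Let $\mathsf D$ denote push-forward under multiplication by $e^h$, and put $\nu=\Pi_W\wedge\mathsf D^{-1}\Pi_W$. Both $\nu$ and $\mathsf D\nu$ are bounded by $\Pi_W$, so
$$\Pi_W=\tfrac12(\nu+\mathsf D\nu)+\text{a nonnegative measure}.$$
A transition can thus be sampled as follows. With probability equal to the mass of $\nu$, draw from the normalized $\nu$ and multiply by $1$ or $e^h$ according to an independent fair coin. Otherwise, draw from the normalized remainder. Do this independently for each neuron, given $W$.

All these measures commute with dilations. The chain obtained by omitting the coin factors, and the set of blocks in which a coin is used, therefore do not depend on the outcomes of the coins. Conditionally on everything except those outcomes,
$$\log|\theta_i(T)|=c_i+hX_i,\qquad X_i\sim\operatorname{Bin}(n_i,\tfrac12)\ \text{ independently},$$
where the $c_i$ and $n_i\le n$ are fixed.

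By Lemma 7, each block uses a coin with probability at least $1/4$, given the earlier blocks. By the Azuma–Hoeffding inequality, all $n_i\ge n/8$ except with probability $Ke^{-n/32}$. Fix a conditioning for which this holds.

*Few neurons lie near the maximum.* For a real number $x$, put
$$p_i=\mathbb P_0(x-\ell\le c_i+hX_i\le x),\qquad q_i=\mathbb P_0(c_i+hX_i>x).$$
We claim that
$$p_i\le q_i+1/K.\tag{B.6}$$

Let $J=\lfloor\ell/h\rfloor+1$. For large $C_2$, we have $n_i\ge CJ^2\log(2K)$. Values of $X_i$ above $j_*=n_i/2+\sqrt{n_i\log K}$ have total probability at most $1/K$. For $0\le j\le j_*+2J$, the ratio of successive binomial probabilities satisfies
$$\frac{n_i-j}{j+1}\ge1-\frac1{4J}.$$
For each $j\le j_*$ counted by $p_i$, the values $j+J$ and $j+2J$ are thus each at least half as likely as $j$. These values are all distinct, and all are counted by $q_i$. This proves (B.6).

Let $N_x$ count the neurons whose log-norm lies in $[x-\ell,x]$. Independence and (B.6) give
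$$\mathbb E_0\Big[2^{N_x}\,\mathbf 1\{\text{no log-norm exceeds }x\}\Big]=\prod_{i=1}^K(1+p_i-q_i)\le e.$$
Under the conditioning, the largest log-norm takes at most $K(n+1)$ values. Apply Markov's inequality at each of them. The probability in (B.5) is then at most
$$Ke^{-n/32}+eK(n+1)2^{-n}\le e^{-n/40}.$$
Finally, Lemma 1(2) bounds the probability under $\mathbb P$ by $e^{n/200}e^{-n/80}\le e^{-n/200}$. ∎
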